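# OPTIMAL AGGREGATION FOR REPLICATED MULTINOMIAL DATA UNDER POWER-DIVERGENCE LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multinomial response is observed in $N$ replicates at each of $K$ random covariates, and several candidate fits are given. We determine how closely an estimator can match the best candidate in the power divergence of index $\lambda>0$, up to a sufficiently large constant factor and uniformly over all regression functions. For fixed numbers of categories and candidates, the optimal remainder has order $K^{-1/(1+\lambda)}$ if $\lambda$ is an integer smaller than $N$. Otherwise it has order $K^{-1/(1+\lambda)}+(N\log K)^{-1}+N^{-2}$. Thus two replicates give a vanishing remainder for Pearson's divergence, while no bounded number does so for $\lambda=2/3$. The exact order is also found when the candidates are scored with any other positive index. The results are applied to the bandwidth of the Nadaraya-Watson estimator.

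KEYWORDS: Aggregation; Multinomial data; Oracle inequality; Power-divergence measure; Replicates.

## 1 Introduction

We consider the tuning of regression estimators for multinomial data. Let $(X_i,\mathbf Y_i)$, $i=1,\ldots,K$, be independent, where $X_i$ has an unknown distribution $\nu$ on $[0,1]^d$ and

$$\mathbf Y_i\mid X_i\sim \mathrm{MN}(p_1(X_i),\ldots,p_r(X_i);N),\qquad r\ge2 .$$

The error of a fit $\mathbf q$ to $\mathbf p=(p_1,\ldots,p_r)^T$ is measured by the integrated power divergence of Cressie and Read [8],

$$I_\lambda(\mathbf p:\mathbf q)=\frac1{\lambda(1+\lambda)}\int\sum_{j=1}^r p_j\left\{\left(\frac{p_j}{q_j}\right)^\lambda-1\right\}d\nu .$$

The limit $\lambda=0$ is the Kullback-Leibler divergence, $\lambda=1$ gives Pearson's, and [8] recommends $\lambda=2/3$ for testing.

Okumura and Naito [14] derived kernel estimators from a local form of this measure and selected their smoothing parameters by plug-in rules for squared error. Their theory assumes an equispaced design, smooth positive probabilities and $N\to\infty$. They left the random design with single trials for future work. This raises a basic question: how many replicates are needed to tune an estimator for the power divergence itself?

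We pose the question as one of aggregation, in the sense of Tsybakov [15]. Candidates $\mathbf q_1,\ldots,\mathbf q_M$ are given, for example kernel fits computed from separate data. We seek the smallest remainder in

$$E\,I_\lambda(\mathbf p:\hat{\mathbf p})\le A\min_\ell I_\mu(\mathbf p:\mathbf q_\ell)+\text{remainder}\tag{1}$$

that is valid for all $\nu$ and $\mathbf p$. The main case is $\mu=\lambda$. A larger $\mu$ is useful when the candidates are known to be accurate in a stronger loss.

For $\lambda=\mu=0$, single trials give $A=1$ and the remainder $(\log M)/(K+1)$; see Yang [18] and Catoni [5]. Birgé [3] treats the Hellinger distance. Bilodeau et al. [2] and Compton et al. [6] obtain Kullback-Leibler rates without lower bounds on the densities. None of these results covers $\lambda>0$, where the loss is nonlinear in $\mathbf p$ and grows polynomially when a probability is underestimated.

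We find the exact order of the remainder, jointly in $K$ and $N$, for all $\lambda,\mu>0$, when $r$ and $M$ are fixed and $A$ is a sufficiently large constant. For $\lambda\le\mu$ the answer depends on whether the interval $[\lambda+\lambda/\mu,\,1+\mu]$ contains an integer not exceeding $N$. To our knowledge, this dependence on the number of replicates is new.

Several ingredients come from other problems. Frongillo et al. [10] study regression with bounded losses that use several responses at one covariate. Integer and non-integer orders are known to differ in the estimation of Rényi entropy; see Acharya et al. [1]. Pairing polynomial approximation with moment matching goes back to Lepski et al. [13], and was developed for counts by Jiao et al. [12] and Wu and Yang [17]. A transition at $N\asymp\log K$ also occurs in the estimation of binomial mixtures; see Vinayak et al. [16].

Section 2 constructs the estimator, and Section 3 gives matching upper and lower bounds. Section 4 treats bandwidths over Hölder classes, and Section 5 contains closing remarks. All proofs are in the Appendix.

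## 2 Aggregated Estimator

### 2.1 Criterion

Fix $\lambda,\mu>0$, and put

$$\kappa=\lambda+\lambda/\mu,\qquad k=\lceil\kappa\rceil .$$

Note that $\lambda\le\mu$ if and only if $\kappa\le1+\mu$. For real $K\ge2$, define

$$\psi(K,N)=\begin{cases}
K^{-1}, & \text{(I)}\quad k=1,\\[2pt]
K^{-1/\kappa}+N^{-1}K^{-1/k}, & \text{(II)}\quad 2\le k\le\min(N,1+\mu),\\[2pt]
K^{-1/\kappa}+\{N\min(N,\log K)\}^{-1}, & \text{(III)}\quad k>\min(N,1+\mu),\ \lambda\le\mu,\\[2pt]
1, & \text{(IV)}\quad \lambda>\mu .
\end{cases}$$

Replicates matter only in cases II and III, which we treat first. Assume $K\ge2M$, and put $T=K/M$ and $a=\psi(T,N)$.

Our criterion uses a score $S(y,s)$, which measures the evidence in a count $y$ that a fitted probability $s$ is too small. In case II, let

$$S(y,s)=1\{y\ge k\}\left\{\left(\frac y{Ns}\right)^\kappa+\frac1{(Ns)^k}\right\}.$$

In case III, put

$$\vartheta=\min(1/2,\,1-1/\kappa),\qquad L=\min\{N,\lceil(\vartheta/4)\log T\rceil\},\qquad m=\lfloor N/L\rfloor .$$

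Let $\sum_{i=0}^Lc_ix^i$ be the best uniform approximation of degree $L$ to $(1-x)^\kappa$ on $[0,1]$, and let

$$S(y,s)=1\{y\ge k\}\left(\frac y{Ns}\right)^\kappa+\frac{U(y)}{s^\kappa},\qquad
U(y)=m^{-\kappa}\sum_{i=0}^Lc_i\binom{N-y}{mi}\Big/\binom N{mi}.$$

The raw frequency resolves probabilities down to order $1/N$. The term $U$ extends this range to order $1/(NL)$.

### 2.2 Family of Estimators

Take one trial at random from each of $\lfloor K/2\rfloor$ groups. From these trials form the progressive mixture $\tilde{\mathbf p}$ of [5, 18]. This is the average, over sample sizes $0,\ldots,\lfloor K/2\rfloor$, of the posterior mean under the uniform prior on the candidates. It does not involve $\nu$, and for every $\mathbf p$ it satisfies

$$E\,I_0(\mathbf p:\tilde{\mathbf p})\le\min_\ell I_0(\mathbf p:\mathbf q_\ell)+\frac{\log M}{\lfloor K/2\rfloor+1}.\tag{2}$$

As in [6], the pilot is needed only for its Hellinger accuracy.

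The remaining groups, numbered $1,\ldots,n$, decide where to raise the pilot. Fix a category $j$. For $w$ in $\mathcal W=\{w\in[0,1]^M:\sum_\ell w_\ell\le1\}$, put

$$v_w=\sum_\ell w_\ell\,(q_{\ell j}-2\tilde p_j)_+,\qquad s_w=\tilde p_j+a+v_w,$$

$$\phi_w(x,y)=\int_{s_w(x)}^\infty S(y,s)\,ds+Bv_w(x).$$

Let $\pi_n$ be the probability measure on $\mathcal W$ with density proportional to

$$\exp\Big\{-\eta\sum_{i=1}^n\phi_w(X_i,Y_{ij})\Big\},\qquad\eta=\frac\delta{Ta}.$$

The constants $B$ and $\delta$ depend only on $(\lambda,\mu)$ and are chosen in the proof. With $\bar s_j=\int s_w\,\pi_n(dw)$, the estimator is

$$\hat p_j(x)=\frac{\bar s_j(x)}{\bar s_1(x)+\cdots+\bar s_r(x)}.$$

In case I, take one trial from each of the $K$ groups. Let $\hat{\mathbf p}$ be the posterior mean of $\sum_\ell w_\ell\mathbf q_\ell$ under the uniform prior on probability vectors $w$, as in Cover [7]. In case IV, let $\hat p_j=1/r$.

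## 3 Theoretical Performance

### 3.1 Upper and Lower Bounds

No smoothness or positivity is assumed in this section.

**Theorem 1** *Let $\lambda,\mu>0$. There are constants $A_0$ and $C$, depending only on $(\lambda,\mu,r)$, such that for all $M\ge2$, $K\ge2M$ and $N\ge1$, all candidates, and all $\nu$ and $\mathbf p$,*

$$E\,I_\lambda(\mathbf p:\hat{\mathbf p})\le A_0\min_\ell I_\mu(\mathbf p:\mathbf q_\ell)+C\,\psi(K/M,N).$$

The order in $(K,N)$ cannot be improved, however large the leading constant is.

**Theorem 2** *Let $\lambda,\mu,A>0$, and let $\nu$ be uniform. There is $c=c(\lambda,\mu,A,d)>0$ with the following property. For all $K\ge2$ and $N\ge1$ there are two candidates such that every estimator $\hat{\mathbf p}$ satisfies*

$$\sup_{\mathbf p}\Big\{E\,I_\lambda(\mathbf p:\hat{\mathbf p})-A\min_\ell I_\mu(\mathbf p:\mathbf q_\ell)\Big\}\ge c\,\psi(K,N).$$

*The supremum is over those $\mathbf p$ for which the minimum is finite.*

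Theorem 2 covers every rule that selects one of the candidates, as well as rules that go outside their convex hull.

The role of $k$ can be explained informally. The mean score should grow like $(p/s)^\alpha$ for some $\alpha$. We need $\alpha\ge\kappa$ to detect harmful underestimation, and $\alpha\le1+\mu$ to avoid reacting to errors that the best candidate also makes. A count from $N$ trials estimates $p^\alpha$ without bias only for integers $\alpha\le N$.

### 3.2 The Number of Replicates

Let $\mu=\lambda$, and fix $r$, $d$, $M\ge2$ and $A\ge A_0$. Let $\Psi(K,N)$ be the infimum of the remainders attainable in (1) for every set of $M$ candidates. Here $\kappa=1+\lambda$, and the two theorems give the following.

**Corollary 1** *For $\lambda>0$, uniformly in $K\ge2M$ and $N\ge1$,*

$$\Psi(K,N)\asymp\begin{cases}K^{-1/(1+\lambda)},&\lambda\in\{1,\ldots,N-1\},\\[4pt] K^{-1/(1+\lambda)}+\dfrac1{N\log K}+\dfrac1{N^2},&\text{otherwise}.\end{cases}$$

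For an integer $\lambda$, a vanishing remainder requires $\lambda+1$ replicates, and further replicates do not improve its order. For any other $\lambda$, the remainder vanishes if and only if both $K$ and $N$ tend to infinity. For $\lambda=2/3$, the order $K^{-3/5}$ is attained exactly when $N$ is at least of order $K^{3/5}/\log K$.

Corollary 1 also shows how to allocate a fixed total number of trials.

**Corollary 2** *For $\lambda>0$, as $n\to\infty$,*

$$\min_{NK\le n,\ K\ge2M}\Psi(K,N)\asymp\begin{cases}n^{-1/(1+\lambda)},&\lambda\text{ an integer},\\ (n\log n)^{-1/(2+\lambda)},&\text{otherwise}.\end{cases}$$

## 4 Choice of Smoothing Parameters

### 4.1 Summary of the Algorithm

Let $N$ be fixed and $0<\lambda<N$.

1. Set aside $K'=\lfloor K/2\rfloor$ groups. For each $h\in\{1,1/2,1/4,\ldots\}$ with $K'h^d\ge1$, let $n_x$ be the number of these groups with $\|X_i-x\|_\infty\le h$. Let $V_j(x)$ be the sum of their frequencies $Y_{ij}/N$.
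2. Form the regularized Nadaraya-Watson estimators
$$q_{h,j}(x)=(1-b)\frac{V_j(x)+1}{n_x+r}+\frac br,\qquad b=\frac1{2K'h^d}.$$
3. Choose $\mu\ge\lambda$ so large that $\kappa\le\lfloor\lambda\rfloor+1$. Aggregate the $\mathbf q_h$ on the other groups as in Section 2.

### 4.2 Adaptation to Smoothness

For $0<\beta\le1$, let $\mathcal H(\beta)$ consist of all $\mathbf p$ with $|p_j(x)-p_j(x')|\le\|x-x'\|_\infty^\beta$ for every $j$. The probabilities may vanish. For $\lambda=0$ and $N=1$, the minimax rate is $K^{-\beta/(\beta+d)}$ up to logarithms ([2], Example 3).

**Theorem 3** *Fix $N$, $r$, $d$ and $0<\beta\le1$, and let $K\to\infty$.*

*(a) If $0<\lambda<N$ and $\lfloor\lambda\rfloor\beta<d$, the estimator above, which does not use $\beta$, satisfies*

$$\sup_\nu\sup_{\mathbf p\in\mathcal H(\beta)}E\,I_\lambda(\mathbf p:\hat{\mathbf p})=O(K^{-\beta/(\beta+d)}).\tag{3}$$

*No estimator attains a smaller order.*

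*(b) If $\lambda>2N(1+\beta/d)$, then (3) is still attainable when $\beta$ is known. However, for every sufficiently small $\beta'>0$, any estimator satisfying (3) has maximal risk over $\mathcal H(\beta')$ tending to infinity under the uniform design.*

Hence the number of replicates also governs adaptation over Hölder classes, although for fixed $N$ it does not affect the rate on any one class.

## 5 Discussion

The condition $N\to\infty$ in [14] has an exact counterpart in the present setting. It is necessary for matching the best of arbitrary candidates in $I_\lambda$, $\lambda>0$, precisely when $\lambda$ is not an integer. Our lower bounds use probabilities near zero, so they do not conflict with the plug-in theory of [14].

Some questions remain. We have not optimized the leading constant or the dependence on $M$ and $r$. Fixed designs are not covered. Theorem 3, unlike Theorems 1 and 2, is not a complete classification; in particular it leaves open $N\le\lambda\le2N(1+\beta/d)$.

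## Appendix

The lemmas are stated and proved after the theorems. Positive constants $c$ and $C$ may change from line to line. They depend only on the quantities that the result in question treats as fixed.

Put $H(p,s)=(\sqrt p-\sqrt s)^2$ and

$$D_\lambda(p,s)=\frac{p^{1+\lambda}s^{-\lambda}-(1+\lambda)p+\lambda s}{\lambda(1+\lambda)}.$$

Then $I_\lambda(\mathbf p:\mathbf q)=\sum_j\int D_\lambda(p_j,q_j)\,d\nu$, and $D_\lambda$ is convex in $s$. Moreover,

$$D_\lambda(p,s)\asymp H(p,s)\max(1,p/s)^\lambda .\tag{A.1}$$

Indeed, the ratio of the two sides is a positive continuous function of $p/s$ with finite positive limits at $0$, $1$ and $\infty$. We also use that $p\le12H(p,s)$ whenever $p\ge2s$.

*Proof of Theorem 1* Case IV follows from $I_\lambda\le r^\lambda/\lambda$. In the other cases let $\mathbf q^*$ be a best candidate and $e$ the corresponding unit vector of $\mathbb R^M$. We may assume that $I_\mu(\mathbf p:\mathbf q^*)<\infty$. The posterior means of Section 2 are then almost surely well defined.

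Consider cases II and III. Fix $j$ and condition on the pilot. Write $p=p_j$, $q=q_j^*$, $t=\tilde p_j$, $s=s_w$ and $z=p/s$. Note that $v_e=(q-2t)_+$, $0\le v_w\le1$ and $Ta\ge T^{1-1/\kappa}\ge1$.

*Step 1: an averaged first-order condition.* We use exchangeability, as is done for exponential weights under squared loss by Høgsgaard et al. [11]. Add an independent group with index $n+1$, and put

$$f_w(x,y)=\{S(y,s_w(x))-B\}\{v_e(x)-v_w(x)\}=-(e-w)^T\nabla_w\phi_w(x,y).$$

Lemma 1, applied to the density of $\pi_{n+1}$, gives

$$\eta\sum_{i=1}^{n+1}\int f_w(X_i,Y_{ij})\,\pi_{n+1}(dw)\le M.$$

The $n+1$ terms have the same expectation. Also $\pi_{n+1}(dw)=\rho_w(X_{n+1},Y_{n+1,j})\,\pi_n(dw)$, where

$$\rho_w=\exp(-\eta\phi_w)\Big/\int\exp(-\eta\phi_{w'})\,\pi_n(dw').$$

Let $E_Y$ denote expectation over $Y\sim\mathrm{Bin}(N,p(x))$ alone, and put

$$\Sigma=E_Y[\rho_wS(Y,s)],\qquad W=(\Sigma-B\,E_Y\rho_w)(v_e-v_w).$$

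Taking the term $i=n+1$, we obtain

$$E\iint W\,d\pi_n\,d\nu\le\frac M{\eta(n+1)}\le\frac{2a}\delta.\tag{A.2}$$

*Step 2: the tilted score.* Write $S=S_0+S_1$ as in Lemma 2, and put $\Phi(y)=\int_a^\infty(S_0+|S_1|)\,ds+B$. Then $|\phi_w|\le\Phi$, and Lemma 2 gives $\eta\Phi\le\delta(C+B)$. If $\delta(1+B)$ is small, it follows that $|\rho_w-1|\le4\eta\Phi\le1/2$. Since $S_0\ge0$, the quantity $E_Y[\rho_wS_0]$ lies between $\frac12E_YS_0$ and $\frac32E_YS_0$.

The signed term $S_1$ occurs only in case III. There, Lemma 2(iii) gives

$$|E_Y[(\rho_w-1)S_1]|\le\frac{C\delta}{Ta}\,T^\vartheta\Big(\frac as\Big)^\kappa\Big\{a\Big(\frac pa\Big)^\kappa+T^\vartheta a+B\Big\}\le C\delta(z^\kappa+1+B),$$

because $T^{2\vartheta}\le T$ and $T^\vartheta\le Ta$. By Lemma 2(i), there are therefore constants $c_*,C_*>0$, independent of $B$, such that

$$c_*z^\kappa-C_*\le\Sigma\le C_*(1+z^{1+\mu})\tag{A.3}$$

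whenever $\delta(1+B)$ is sufficiently small. Fix $B=2+2C_*(1+8^{1+\mu})$, and then fix such a $\delta$.

*Step 3: a pointwise inequality.* Put $R=D_\mu(p,q)+H(p,t)+a$. We show that

$$W\ge cD_\lambda(p,s)-CR.\tag{A.4}$$

First note that $v_e\le12H(q,t)\le CR$.

Suppose that $z\le8$. Then $1\le BE_Y\rho_w-\Sigma\le C$, so $W\ge v_w-CR$. On the other hand, $D_\lambda(p,s)\le CH(p,s)\le C\{H(p,t)+a+v_w\}$. This gives (A.4).

Suppose now that $z>8$, and put $u=p/q$. Since $p>8t$, we have $p\le CR$. It follows that $pu^\mu\le CR$: this is immediate for $u\le2$, and follows from (A.1) for $u>2$. We also have $D_\lambda(p,s)\le Cpz^\lambda$ and

$$W\ge(\Sigma+C_*)(v_e-v_w)-CR,\qquad \Sigma+C_*\ge c_*z^\kappa .$$

If $q\le8s$, then $z\le8u$. Hence $pz^\lambda\le pz^\mu\le CR$, and

$$(\Sigma+C_*)v_w\le Cz^{1+\mu}s=Cpz^\mu\le CR.$$

Thus (A.4) holds.

If $q>8s$, then $v_e-v_w\ge q-2s\ge q/2$, so $W\ge cpz^\kappa/u-CR$. By the definition of $\kappa$,

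$$z^\lambda=(z^\kappa/u)^{\mu/(1+\mu)}(u^\mu)^{1/(1+\mu)}\le z^\kappa/u+u^\mu .$$

Multiplying by $p$ completes the proof of (A.4).

*Step 4: integration and normalization.* Combine (A.2), (A.4) and convexity, sum over $j$, and average over the pilot. The squared Hellinger distance is at most $I_0$, and $I_0\le(1+\mu)I_\mu$. Also $(\log M)/K\le1/T\le a$. Hence (2) gives

$$E\int D\,d\nu\le CI_\mu(\mathbf p:\mathbf q^*)+Ca,\qquad D=\sum_jD_\lambda(p_j,\bar s_j).$$

At a fixed $x$, put $\sigma=\sum_j\bar s_j$ and $J=\sum_jp_j^{1+\lambda}\bar s_j^{-\lambda}$. Then $\sigma\le C$, $J+\lambda\sigma=(1+\lambda)(1+\lambda D)$, and $\sum_jp_j^{1+\lambda}\hat p_j^{-\lambda}=J\sigma^\lambda$.

If $D\le1$, the weighted arithmetic-geometric mean inequality gives $J\sigma^\lambda\le(1+\lambda D)^{1+\lambda}\le1+CD$. If $D>1$, then $J\sigma^\lambda\le CD$. Thus $I_\lambda(\mathbf p:\hat{\mathbf p})\le C\int D\,d\nu$, which settles cases II and III.

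*Case I.* Let $Z_1,\ldots,Z_{K+1}$ be independent single trials, each a pair of a covariate and a category. Apply Lemma 1 on the probability simplex to $F(w)=\prod_i\sum_\ell w_\ell q_\ell(Z_i)$. This gives

$$\sum_{i=1}^{K+1}\Big\{\frac{q^*(Z_i)}{\hat p^{(-i)}(Z_i)}-1\Big\}\le M-1,$$

where $\hat p^{(-i)}$ omits $Z_i$. The function $g_\alpha(x)=(x^\alpha-1)/\alpha$ is nondecreasing in $\alpha$, and here $\lambda\le\mu/(1+\mu)$. Young's inequality therefore gives $g_\lambda(ux)\le g_\mu(u)+x-1$. Take $u=p/q^*$ and $x=q^*/\hat p$ at $Z_{K+1}$. By exchangeability,

$$(1+\lambda)E\,I_\lambda(\mathbf p:\hat{\mathbf p})\le(1+\mu)I_\mu(\mathbf p:\mathbf q^*)+\frac{M-1}{K+1}.\qquad\square$$

*Proof of Theorem 2* Only the first two categories receive positive probability, so a regression function is specified by $p_1$.

In case I, take the candidates $p_1=0$ and $p_1=1_G$, where $\nu(G)=1/(2K)$. With probability at least $1/2$ they generate the same data. Since $D_\lambda(0,s)+D_\lambda(1,s)\ge c$, the risk at one of them is at least $c/K$.

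For the other cases, let $\Pi_0,\Pi_1$ satisfy the hypothesis of Lemma 3, and take $\varphi=1$ there. Use the two constant candidates whose first components are $b_i=\|\Pi_i\|_{1+\mu}$. Under the $i$th prior, the mean $I_\mu$-loss of the $i$th candidate is at most

$$\frac{b_i+(1-b_i)^{-\mu}-1}{\mu(1+\mu)}\le Cb_i .$$

Let $\Gamma\ge0$ be the supremum in the theorem, which we may assume finite. The Bayes risks are at most $\Gamma+Cb_i$, so Lemma 3 gives

$$\|\Pi_1\|_{1+\lambda}^{1+\lambda}\le C(\Gamma+\|\Pi_0\|_{1+\mu})^\lambda(\Gamma+\|\Pi_1\|_{1+\mu}).\tag{A.5}$$

It suffices to obtain each term of $\psi$ from a separate pair of priors.

In case IV, let both priors put mass $\varepsilon$ at $1/2$ and the rest at $0$. Then $\varepsilon^{1/(1+\lambda)}\le C(\Gamma+\varepsilon^{1/(1+\mu)})$. A small fixed $\varepsilon$ gives $\Gamma\ge c$.

From now on consider cases II and III. Let $\Pi_0$ be concentrated at $0$, and let $\Pi_1$ move mass $1/(4K)$ to $1/2$. Then $K^{-1}\le C\Gamma^\lambda(\Gamma+K^{-1/(1+\mu)})$. Since $\kappa\le1+\lambda$, this gives $\Gamma\ge cK^{-1/\kappa}$.

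For the second term, put $m=k-1$, so that $1\le m<\kappa\le1+\mu$. Take a pair of laws from Lemma 4 with $\alpha=1+\mu$, and multiply the variables by $\varepsilon>0$. The resulting laws satisfy

$$\|\Pi_0\|_{1+\mu}\le C\varepsilon,\qquad\|\Pi_1\|_{1+\mu}\le C\varepsilon\tau^{1-m/(1+\mu)},\qquad\|\Pi_1\|_{1+\lambda}^{1+\lambda}\ge c\varepsilon^{1+\lambda}\tau^{1+\lambda-m}.$$

If $\Gamma\le\varepsilon$, then (A.5) implies $\tau^{(\kappa-m)\mu/(1+\mu)}\le C$. Fix $\tau$ so large that this is false. Then $\Gamma>\varepsilon$ whenever the scaled laws satisfy the hypothesis of Lemma 3. We verify that hypothesis in three situations.

* If $N<k$, use Lemma 4(a) with $\Delta=\varepsilon\tau=1/2$. The first $N$ moments agree, so $\Gamma\ge c$.
* In case II, use Lemma 4(a) with $\Delta=\varepsilon\tau=1/(8NK^{1/k})$. Then $8K(2N\Delta)^k\le k!$, so $\Gamma\ge cN^{-1}K^{-1/k}$.
* If $k>1+\mu$, use Lemma 4(b) with $L=1+\min(N,\lceil\log K\rceil)$ and $\Delta=\varepsilon\Lambda L^2=L/(40N)$. Either $L\ge N$, or $L\ge\max(2,\log K)$ and
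$$\frac{8K(2N\Delta)^{L+1}}{(L+1)!}\le8K\,7^{-L-1}\le1.$$
Hence $\Gamma\ge c/(NL)$.

These situations cover cases II and III. $\square$

*Proof of Corollaries 1 and 2* For fixed $M$ we have $\psi(K/M,N)\asymp\psi(K,N)$, and candidates may be repeated. This gives Corollary 1.

For an integer $\lambda$, Corollary 2 follows from $K\le n$ and the choice $N=\lambda+1$. Otherwise $NK\le n$ implies

$$\psi(K,N)\ge K^{-1/(1+\lambda)}+\frac K{n\log n}\ge(n\log n)^{-1/(2+\lambda)}.$$

This order is attained by $K\asymp(n\log n)^{(1+\lambda)/(2+\lambda)}$ and $N=\lfloor n/K\rfloor$. $\square$

*Proof of Theorem 3* We first bound the risk of one candidate, for any fixed $\mu>0$. Take $h\asymp K^{-1/(\beta+d)}$, so that $b\asymp h^\beta$. Condition on the design, fix $x$ and $j$, and drop them from the notation for $p$, $q$ and $V$. Put $\varepsilon=b+(n_x+1)^{-1}$.

We have $q\ge c\varepsilon$, $|EV-n_xp|\le n_xh^\beta$ and $\mathrm{Var}\,V\le EV$. Hence $E(q-p)^2\le C\varepsilon(p+\varepsilon)$. Fix a small $c'>0$. On the event $q\ge c'p$, (A.1) gives $D_\mu(p,q)\le C(q-p)^2/(p+\varepsilon)$, whose expectation is at most $C\varepsilon$.

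The event $q<c'p$ is possible only if $p/\varepsilon$ exceeds a large constant. In that case $n_x\ge c/\varepsilon$ and $EV\ge n_xp/2$, and the event forces $V\le EV/2$. By the Chernoff bound for variables in $[0,1]$, it contributes at most

$$Cp(p/\varepsilon)^\mu\exp(-cp/\varepsilon)\le C\varepsilon .$$

If $Q$ is the dyadic cube of side $h$ containing $x$, then $E(n_x+1)^{-1}\le1/\{K'\nu(Q)\}$. Summing over the cubes gives

$$E\,I_\mu(\mathbf p:\mathbf q_h)\le CK^{-\beta/(\beta+d)}.\tag{A.6}$$

(a) The algorithm has $k=\lfloor\lambda\rfloor+1\le\min(N,1+\mu)$ and $M=O(\log K)$. The remainder in Theorem 1 is thus $O\{(\log K/K)^{1/k}\}$. The assumption on $\beta$ says that $\beta/(\beta+d)<1/k$, so (3) follows from (A.6).

For the lower bound, use the uniform design and the tents of Lemma 3. Give them independent heights equal to $0$ or $h^\beta/2$ with equal probability, where $h\asymp K^{-1/(\beta+d)}$ and $NKh^{\beta+d}\le1$. Changing one height changes the law of the data by at most $1/2$ in total variation. Since $D_\lambda(0,s)+D_\lambda(p,s)\ge cp$, each of the $h^{-d}$ cubes contributes at least $ch^{\beta+d}$ to the Bayes risk.

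(b) Attainability is (A.6) with $\mu=\lambda$. Now apply Lemma 3 with tents and $h^{-d}\asymp K^2$. For $\beta'<\beta$, take the laws of Lemma 4(a) with $m=N$ and $\tau=h^{\beta'-\beta}$, scaled by $h^\beta/(2N)$. The resulting functions lie in $\mathcal H(\beta)$ under $\Pi_0$ and in $\mathcal H(\beta')$ under $\Pi_1$. If (3) holds, Lemma 3 gives

$$h^{N\beta+(1+\lambda-N)\beta'}\le CK^{-\lambda\beta/(\beta+d)}(R_1+1).$$

Since $\lambda\beta/(\beta+d)>2N\beta/d$, we have $R_1\to\infty$ for all small $\beta'$. $\square$

**Lemma 1** *Let $\mathcal W$ be a compact convex set of dimension $m$, let $e\in\mathcal W$, and let $F$ be continuously differentiable and nonnegative on $\mathcal W$. Then*

$$\int_{\mathcal W}(e-w)^T\nabla F(w)\,dw\le m\int_{\mathcal W}F(w)\,dw.$$

*Proof of Lemma 1* Shrink $\mathcal W$ towards $e$, as in Blum and Kalai [4]. This gives

$$\int_{\mathcal W}F(w+\varepsilon(e-w))\,dw\le(1-\varepsilon)^{-m}\int_{\mathcal W}F(w)\,dw .$$

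Equality holds at $\varepsilon=0$, and we compare the right derivatives there. $\square$

**Lemma 2** *Write $S=S_0+S_1$, where $S_1=0$ in case II and $S_1=U(y)s^{-\kappa}$ in case III. Put $\Phi_0(y)=\int_a^\infty S_0(y,s)\,ds$. Let $Y\sim\mathrm{Bin}(N,p)$, $s\ge a$ and $z=p/s$. Then, with constants depending only on $(\lambda,\mu)$:*

*(i) $ES\ge cz^\kappa-C$, $\ ES_1\ge-C$ and $ES_0+|ES_1|\le C(1+z^{1+\mu})$;*

*(ii) $\Phi_0\le CTa$;*

*(iii) in case III, $E\Phi_0\le Ca(p/a)^\kappa$ and $|U|\le CT^\vartheta a^\kappa$.*

*Proof of Lemma 2* We have $Y^k1\{Y\ge k\}\le k^k\binom Yk$ and $E\binom Yk\le(Np)^k$. Since $1<\kappa\le k$, Jensen's inequality gives

$$(Np)^\kappa-k^\kappa\le E[Y^\kappa1\{Y\ge k\}]\le C(Np)^\kappa,\qquad\Pr(Y\ge k)\le(Np)^k.$$

These inequalities give the upper bounds on $ES_0$ and $E\Phi_0$, because $\kappa\le1+\mu$ always and $k\le1+\mu$ in case II. They also give $ES_0\ge z^\kappa/2$ when $Np\ge2k$. Part (ii) follows from $a^{-\kappa}\le T$ and, in case II, $(Na)^{-k}\le T$.

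In case II with $Np<2k$, take $k$ disjoint blocks of $\lfloor N/k\rfloor$ trials. Each contains a success with probability at least $cNp$. Hence $ES_0\ge cz^k\ge c(z^\kappa-1)$, which completes this case.

In case III, we use Jackson's theorem ([9], Chapter 7): a function of Hölder smoothness $\alpha$ on $[-1,1]$ is uniformly approximable by polynomials of degree $n$ with error $O(n^{-\alpha})$. Applying it to $|x|^{2\kappa}$ with degree $2L$ and taking the even part, we get

$$\sup_{0\le x\le1}\Big|\sum_ic_ix^i-(1-x)^\kappa\Big|\le CL^{-2\kappa}.$$

The polynomial is bounded on $[0,1]$, so its coefficients in the shifted Chebyshev basis are bounded. The absolute monomial coefficients of the $i$th basis element sum to at most $6^i$. Therefore $\sum_i|c_i|\le C6^L$.

Since $m\ge N/(2L)$ and $a\ge c/(NL)$, we have $ma\ge cL^{-2}$. The ratios of binomial coefficients in $U$ lie in $[0,1]$, so

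$$|U|a^{-\kappa}\le C6^LL^{2\kappa}\le CT^\vartheta .$$

The $i$th ratio has mean $(1-p)^{mi}$. With $\theta=1-(1-p)^m$, it follows that

$$\big|ES_1-\{\theta/(ms)\}^\kappa\big|\le C(msL^2)^{-\kappa}\le C.$$

Finally, $\theta\le mp$ always, and $\theta\ge\frac12\min(1,mp)\ge mp/(4k)$ when $Np<2k$. This proves the remaining parts of (i). $\square$

For a law $\Pi$ on $[0,\infty)$, put $\|\Pi\|_\alpha=(\int x^\alpha d\Pi)^{1/\alpha}$.

**Lemma 3** *Let $\Pi_0,\Pi_1$ be laws on $[0,\Delta]$, where $\Delta\le1/2$. Assume one of the following:*

*(a) their total variation distance is at most $1/(4K)$;*

*(b) their first $m$ moments agree, where $m\ge N$ or $8K(2N\Delta)^{m+1}\le(m+1)!$.*

*Let $\nu$ be uniform, and divide $[0,1]^d$ into $h^{-d}\ge(K+1)^2$ equal cubes $Q$ with centres $x_Q$. Let $\varphi$ be either $1$ or the tent $1-2\|x-x_Q\|_\infty/h$ on each $Q$. Put $p_1=\xi_Q\varphi$ on $Q$ and $p_2=1-p_1$. Let $R_i$ be the Bayes $I_\lambda$-risk of a given estimator when the $\xi_Q$ are independent with law $\Pi_i$. If both risks are finite, then*

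$$\|\Pi_1\|_{1+\lambda}^{1+\lambda}\le C(\lambda,d)\,(R_0+\|\Pi_0\|_1)^\lambda(R_1+\|\Pi_1\|_1).$$

*Proof of Lemma 3* We first show that at any covariate the two mixed binomial laws are within $1/(4K)$ in total variation. Under (a) this is clear. Under (b), let $0\le f\le1$. The binomial mean $p\mapsto E_pf(Y)$ is a polynomial of degree at most $N$, and its $i$th derivative is bounded by $(2N)^i$. The distance is therefore zero if $m\ge N$. In general, Taylor's formula bounds it by $2(2N\Delta)^{m+1}/(m+1)!$.

Let $X_0$ be an additional uniform covariate. Let $G$ be the event that $X_0,\ldots,X_K$ lie in distinct cubes and $\varphi(X_0)\ge1/2$. Then $\Pr(G)\ge2^{-d-1}$. Given covariates in $G$, the $K$ counts and the height in the cube of $X_0$ are independent. The two conditional laws of the counts are thus within $1/4$ in total variation.

Put $s=\hat p_1(X_0)$, and take any $b>4E_0s/\Pr(G)$. By Markov's inequality,

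$$\Pr{}_1(G,\ s\le b)\ge\Pr{}_0(G,\ s\le b)-\tfrac14\Pr(G)\ge\tfrac12\Pr(G).$$

Since $p^{1+\lambda}s^{-\lambda}\le C\{D_\lambda(p,s)+p\}$, the independence above gives

$$cb^{-\lambda}\|\Pi_1\|_{1+\lambda}^{1+\lambda}\le E_1[p_1(X_0)^{1+\lambda}s^{-\lambda}]\le C(R_1+\|\Pi_1\|_1).$$

Finally, $s\le2H(p,s)+2p$ gives $E_0s\le C(R_0+\|\Pi_0\|_1)$. Let $b$ decrease to $4E_0s/\Pr(G)$. $\square$

**Lemma 4** *Let $m\ge1$ be an integer, $\alpha\ge1$ and $\tau\ge2m$. Each of (a) and (b) below holds for a pair of laws satisfying*

$$\Pi_0\{\tau\}=0,\qquad c\tau^{-m}\le\Pi_1\{\tau\}\le C\tau^{-m},\qquad\int_{x\ne\tau}x^\alpha\,d\Pi_i\le C,$$

*where $c$ and $C$ depend only on $(m,\alpha)$.*

*(a) The laws are supported on $\{0,1,\ldots,m,\tau\}$, and their first $m$ moments agree.*

*(b) Provided that $\alpha<m+1$, for any given integer $L\ge2$ the laws are supported on $[0,\Lambda L^2]$, and their first $L$ moments agree. Here $\Lambda$ depends only on $(m,\alpha,\tau)$.*

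*Proof of Lemma 4* Let $F$ be a polynomial with simple nonnegative roots, and give each root $x$ the signed mass $\omega(x)=\tau/F'(x)$. By Lagrange interpolation, $\omega$ annihilates all polynomials of degree at most $\deg F-2$.

Suppose that $\sum|\omega(x)|\le C'$. Take the positive and negative parts of $\omega/C'$, and complete each to a probability law by adding mass at $0$. The resulting laws $\Pi_1$ and $\Pi_0$ have equal moments up to order $\deg F-2$. It remains to choose $F$ and bound $\omega$.

(a) Take $F=F_0$, where $F_0(x)=(x-\tau)\prod_{i=0}^m(x-i)$. Then $\tau^{-m}\le\omega(\tau)\le2^m\tau^{-m}$, and $|\omega(i)|\le2$ for $0\le i\le m$.

(b) For $\Lambda\ge5\tau$, take $F=F_0\Theta$, where

$$\Theta(x)=\Big(1-\frac x{2\Lambda}\Big)\prod_{i=1}^L\Big(1-\frac x{\Lambda i^2}\Big).$$

On $[0,\tau]$ we have $1/2\le\Theta\le1$. The masses in (a) therefore keep their signs and grow by a factor of at most two.

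For the new roots, use $|1-i^2/2|\ge i^2/4$ and

$$\prod_{1\le l\le L,\ l\ne i}\Big|1-\frac{i^2}{l^2}\Big|=\frac{(L-i)!\,(L+i)!}{2(L!)^2}\ge\frac12 .$$

These give $|\Theta'(\Lambda i^2)|\ge1/(8\Lambda)$. Also $|\Theta'(2\Lambda)|\ge c/\Lambda$, since $\prod_{i\ge2}(1-2/i^2)>0$. At every root $x$ of $\Theta$ we have $F_0(x)\ge(x/2)^{m+2}$, so $|\omega(x)|\le C\tau\Lambda x^{-m-2}$. Hence

$$\sum_{\Theta(x)=0}|\omega(x)|x^\alpha\le C\tau\Lambda^{\alpha-m-1}\sum_{i\ge1}i^{-2}.$$

Since $\alpha<m+1$, this is at most one for a large $\Lambda$ not depending on $L$. The same bound holds for the total mass at these roots. $\square$
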